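# A Short Proof of Event-Triggered Consensus of Neutrally Stable Agents with Jointly Connected Undirected Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the event-triggered consensus theorem of Cheng, Wang, and Li. The theorem concerns identical, stabilizable, neutrally stable linear agents on an undirected switching graph that has a dwell time and is jointly connected over intervals of bounded length. The protocol, hypotheses, and parameter ranges are unchanged. One energy inequality shows that the control inputs are square integrable. Consensus then follows from an estimate on a single edge, and the absence of Zeno behavior from the Cauchy–Schwarz inequality. Two supplements are included. The first removes the bound on the interval length. The second proves the companion theorem for heterogeneous agents, under its original assumptions on the agents and the graph, after three corrections to the printed observer.

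**Index Terms.** Consensus, event-triggered control, jointly connected topologies, neutral stability, Zeno behavior.

## I. Introduction

In an event-triggered network, an agent transmits its state only when the last transmitted value has become too inaccurate. This saves communication but complicates the analysis, since the agents act asynchronously and their events might accumulate in finite time. The subject is surveyed in [1].

Early protocols were designed for integrators on fixed graphs [2], [3], and jointly connected graphs were considered in [4]. Cheng, Wang, and Li [5] treated stabilizable, neutrally stable linear agents on jointly connected undirected graphs. Their main theorem states that an explicit protocol, which uses no global information about the graph, achieves consensus. They also excluded Zeno behavior and considered heterogeneous agents. A different event-based observer for jointly connected digraphs was later given in [6].

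Under continuous communication, neutrally stable agents on fixed graphs were studied in [7]. Switching graphs have been handled by a generalized Barbalat lemma [8], by uniform observability [9]–[11], by a subspace method [12], and by products of projections [13]. A single persistently excited system was treated by weak compactness in [14].

These analyses concern linear closed loops and do not directly cover state-dependent sampling. The only proof of the theorem of [5] known to us is the original one. It uses three Lyapunov functions, Cauchy's criterion, a diagonalization of the union Laplacian, and Barbalat's lemma to show that the coupling vanishes. It then makes a second pass, with a Gramian and a perturbed recursion, to show that the disagreement vanishes.

The present paper replaces both passes by a direct estimate. Because the inputs are square integrable, the agents move almost freely on every late interval of bounded length. Two almost freely moving agents that stay linked for one dwell time, and dissipate little energy, must be close during the whole interval. Connectivity then enters only through the triangle inequality.

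The main contribution is this proof, which gives Theorems 1 and 2 of [5] under their original hypotheses. It consists of Lemma 1 and Theorems 1 and 2 below, and uses only the Hautus test and the positivity of the controllability Gramian from linear systems theory. As supplements, we remove the bound on the connection intervals while keeping the dwell time, and we prove Theorems 3 and 4 of [5] for a corrected observer. The printed observer can diverge.

Section II treats homogeneous agents and contains the main proof. Section III treats heterogeneous agents. Section IV gives an example explaining the corrections, and Section V concludes.

## II. Event-Based State Consensus of Homogeneous Agents

### A. Problem Formulation

Consider $N$ agents
$$
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R^p. \tag{1}
$$
All norms are Euclidean or induced Euclidean norms.

**Assumption 1.** $(A,B)$ is stabilizable, and $A$ is neutrally stable: its eigenvalues have nonpositive real parts, and those on the imaginary axis are semisimple.

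The graph at time $t$ has adjacency entries $a_{ij}(t)=a_{ji}(t)\in\{0,1\}$, with $a_{ii}=0$, and degrees $d_i=\sum_{j=1}^N a_{ij}$. The half-line $[0,\infty)$ is divided into *windows* $I_k=[\bar t_k,\bar t_{k+1})$ of length at most $T$. Each window is divided into half-open *subintervals*, of length at least $\tau>0$, on which the graph is constant.

**Assumption 2.** For every $k$, the union of the graphs occurring in $I_k$ is connected.

Agent $i$ broadcasts its state at event instants $0=t_0^i<t_1^i<\cdots$. On $[t_\ell^i,t_{\ell+1}^i)$, put $\tilde x_i(t)=e^{A(t-t_\ell^i)}x_i(t_\ell^i)$ and $e_i=\tilde x_i-x_i$. The protocol of [5] is
$$
u_i=cG\sum_{j=1}^N a_{ij}(\tilde x_i-\tilde x_j), \tag{2}
$$
$$
t_{\ell+1}^i=\inf\{t>t_\ell^i:\ f_i(t)\ge0\ \text{ or }\ a_{ij}(t)\ne a_{ij}(t_\ell^i)\text{ for some }j\}, \tag{3}
$$
$$
f_i=4d_i\|G\|^2\|e_i\|^2-\delta\sum_{j=1}^N a_{ij}\|G(\tilde x_i-\tilde x_j)\|^2-\mu e^{-\nu t}. \tag{4}
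$$

One broadcast may cause others at the same instant. An agent that has just broadcast has $f_i<0$ whatever the others do, so it broadcasts only once at that instant. Afterwards all $f_i$ stay negative for a positive time, by continuity. The solution is therefore defined, event by event, on a maximal interval $[0,t^*)$ on which every $f_i\le0$. The time $t^*$ is finite only if events accumulate there, which is Zeno behavior.

The goal is to show that $t^*=\infty$ and that $x_i-x_j\to0$ for all $i,j$.

### B. Consensus Conditions

By Assumption 1 and the real Jordan form, there are matrices $E,F$ such that
$$
\begin{bmatrix}E\\F\end{bmatrix}\text{ is invertible},\qquad EA=XE,\qquad FA=YF, \tag{5}
$$
with $X$ skew-symmetric and $Y$ Hurwitz. An empty block is ignored. Fix any such $E,F$ and put $H=EB$. As in [5], the parameters are
$$
c>0,\quad 0<\delta<1,\quad \mu>0,\quad \nu>0,\quad G=-B^TE^TE=-H^TE. \tag{6}
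$$

The pair $(X,H)$ is controllable by the Hautus test. Indeed, if $q^*$ were a left eigenvector of $X$ with $q^*H=0$, then $q^*E$ would be a left eigenvector of $A$ that annihilates $B$ and has an eigenvalue on the imaginary axis. This contradicts stabilizability.

Hence $\int_0^\tau e^{-Xs}HH^Te^{Xs}ds\ge\gamma^2I$ for some $\gamma>0$. Since $e^{Xs}$ is orthogonal,
$$
\gamma\|v\|\le\Big(\int_J\|H^Te^{X(s-t)}v\|^2ds\Big)^{1/2} \tag{7}
$$
for every vector $v$, every time $t$, and every interval $J$ of length $\tau$.

Define the edge signals
$$
r_{ij}=a_{ij}G(x_i-x_j),\qquad \tilde r_{ij}=a_{ij}G(\tilde x_i-\tilde x_j).
$$
Let $r$ and $\tilde r$ stack them over $i<j$, and let $u$ stack the inputs.

**Lemma 1.** Under Assumption 1 and (6), $K:=\int_0^{t^*}(\|u\|^2+\|r\|^2)\,dt$ is finite.

*Proof.* Summing the inequalities $f_i\le0$ gives
$$
\|\tilde r-r\|^2=\sum_{i<j}a_{ij}\|G(e_i-e_j)\|^2\le2\|G\|^2\sum_i d_i\|e_i\|^2\le\delta\|\tilde r\|^2+\tfrac{N\mu}{2}e^{-\nu t}. \tag{8}
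$$
Let $V=\sum_i\|Ex_i\|^2$. Since $X$ is skew-symmetric, $u_i=c\sum_j\tilde r_{ij}$, and $\tilde r_{ji}=-\tilde r_{ij}$,
$$
\begin{aligned}
\dot V&=-2\sum_i(Gx_i)^Tu_i=-2c\,r^T\tilde r=c\big(\|\tilde r-r\|^2-\|r\|^2-\|\tilde r\|^2\big)\\
&\le-c\|r\|^2-c(1-\delta)\|\tilde r\|^2+\tfrac{cN\mu}{2}e^{-\nu t}.
\end{aligned} \tag{9}
$$
As $V$ is continuous and nonnegative, integration shows that $r$ and $\tilde r$ are square integrable. So is $u$, which is a fixed linear function of $\tilde r$. ∎

We can now prove the main theorem.

**Theorem 1** ([5, Theorem 1]). Under Assumptions 1 and 2, the protocol (2)–(4) with parameters (6) achieves state consensus. More precisely, for all initial states and all $i$,
$$
x_i(t)-e^{At}\frac1N\sum_{j=1}^Nx_j(0)\to0\qquad(t\to\infty).
$$

*Proof.* Theorem 2 below, whose proof uses only Lemma 1, gives $t^*=\infty$. By Lemma 1,
$$
\varepsilon_k:=\Big(\int_{I_k}(\|u\|^2+\|r\|^2)\,ds\Big)^{1/2}\to0.
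$$

Fix $t\in I_k$ and an edge $(i,j)$ of the union graph of $I_k$. The difference $z=E(x_i-x_j)$ satisfies $\dot z=Xz+H(u_i-u_j)$. Variation of constants and Cauchy–Schwarz give
$$
\|z(s)-e^{X(s-t)}z(t)\|\le\sqrt{2T}\,\|H\|\,\varepsilon_k,\qquad s\in I_k. \tag{10}
$$
The edge is present on some interval $J\subset I_k$ of length $\tau$, and there $H^Tz=-r_{ij}$. Apply (7) with $v=z(t)$, and then use (10) and the triangle inequality in $L^2(J)$:
$$
\gamma\|z(t)\|\le\|r_{ij}\|_{L^2(J)}+\sqrt{2T\tau}\,\|H\|^2\varepsilon_k\le\big(1+\sqrt{2T\tau}\,\|H\|^2\big)\varepsilon_k. \tag{11}
$$
This holds at the same time $t$ for all edges of the union graph. Any two agents are joined by a path of at most $N-1$ such edges. Hence $E(x_i-x_j)\to0$ for all $i,j$.

The remaining coordinates are
$$
Fx_i(t)=e^{Yt}Fx_i(0)+\int_0^te^{Y(t-s)}FBu_i(s)\,ds.
$$
They tend to zero because $Y$ is Hurwitz and $u_i\in L^2$: split the integral at $t/2$ and apply Cauchy–Schwarz to each half. By (5), $x_i-x_j\to0$. Finally, $\sum_iu_i=0$, so the average state solves $\dot x=Ax$. ∎

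**Remark 1.** The computation (8)–(9) comes from [5, Eqs. (11), (18), (19)]. Comparison with a free motion through a Gramian also appears in [5], which credits Khalil [15] and Tuna, and is familiar from [9]–[11]. Deducing square integrability from dissipation is a standard passivity argument.

The simplification comes from two choices. First, the term $(1-\delta)\|\tilde r\|^2$, which [5] spends on a composite Lyapunov function, is kept to obtain $u\in L^2$. This one fact controls the drift (10), the stable modes, and the event times, so pointwise convergence of the coupling is never needed. Second, the Gramian is applied to each edge before connectivity is used. This bounds the disagreement directly, without a Laplacian spectrum or a recursion.

**Remark 2.** In passing from its Eq. (24) to its Eq. (25), [5] adds integrals over different subintervals as if they were taken over a common interval. Such a step needs control of the motion between the subintervals. Estimate (10) supplies that control here.

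**Theorem 2** ([5, Theorem 2]). Under Assumption 1 and (6), $t^*=\infty$. On every bounded time interval, each agent has finitely many events, and the gaps between them have a positive lower bound.

*Proof.* By neutral stability, $b=\sup_{t\ge0}\|e^{At}B\|$ is finite. Between events of agent $i$, we have $\dot e_i=Ae_i-Bu_i$ with $e_i(t_\ell^i)=0$. Cauchy–Schwarz and Lemma 1 give $\|e_i(t)\|^2\le b^2K(t-t_\ell^i)$.

If $t_{\ell+1}^i$ is not a switching instant, then $f_i\ge0$ at that instant before $e_i$ is reset. Therefore
$$
\mu e^{-\nu t_{\ell+1}^i}\le4N\|G\|^2b^2K\,(t_{\ell+1}^i-t_\ell^i). \tag{12}
$$
A bounded interval thus contains finitely many events of this kind. It also contains finitely many switching instants, so events cannot accumulate. ∎

The edge estimate also allows the bound $T$ to be dropped. This result is not used elsewhere in the paper.

**Proposition 1.** Theorem 1 remains true if the windows have finite lengths with no common bound, all other hypotheses being retained.

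*Proof.* Lemma 1, Theorem 2, and the proof that $Fx_i\to0$ do not use $T$. Put $v_i=e^{-Xt}Ex_i$. An edge present at time $t$ is present on an interval $J\ni t$ of length $\tau$. Using (10)–(11) with $J$ in place of $I_k$ gives $a_{ij}(t)\|v_i(t)-v_j(t)\|\to0$.

By (9), $\|v\|^2=V$ is bounded, so $v(t)$ has a limit point $v^*$ as $t\to\infty$. Choose $\rho>0$ such that $\|v_i^*-v_j^*\|\ge3\rho$ whenever $v_i^*\ne v_j^*$. If $t$ is large and $\|v(t)-v^*\|<\rho$, then every present edge has $v_i^*=v_j^*$. At such times
$$
(v^*)^T\dot v=c\sum_{i<j}(v_i^*-v_j^*)^Te^{-Xt}H\tilde r_{ij}=0,
$$
so by (9) the function $Q=\|v-v^*\|^2+\frac{cN\mu}{2\nu}e^{-\nu t}$ satisfies $\dot Q\le0$.

Once $Q<\rho^2$ at a large time, $Q$ is therefore nonincreasing from then on. Since $\liminf Q=0$, we get $v\to v^*$. All edges of a late window then have $v_i^*=v_j^*$, and Assumption 2 makes all $v_i^*$ equal. Thus $E(x_i-x_j)\to0$. ∎

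**Remark 3.** This limit-point argument is adapted from the theory of products of paracontractions [16]. Synchronization without a uniform connection interval was obtained in [17] for a different, non-event-triggered model.

## III. Event-Based Output Consensus of Heterogeneous Agents

### A. Problem Formulation

Consider followers driven by an exogenous signal $w_0$:
$$
\dot x_i=A_ix_i+B_iu_i+E_iw_0,\qquad y_i=C_ix_i+F_iw_0,\qquad \dot w_0=Sw_0. \tag{13}
$$
The exosystem is node $0$, and $a_{i0}(t)\in\{0,1\}$ indicates whether follower $i$ receives $w_0$. The follower graph is undirected. Windows and subintervals are as in Section II-A, including the bound $T$, and each $a_{i0}$ is constant on subintervals.

**Assumption 3.** Every eigenvalue of $S$ has nonpositive real part.

**Assumption 4.** In the union graph of each window, every follower is reachable from node $0$.

**Assumption 5.** Each $(A_i,B_i)$ is stabilizable, and there are matrices $\Pi_i,U_i$ and a common matrix $R$ with
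$$
\Pi_iS=A_i\Pi_i+B_iU_i+E_i,\qquad R=C_i\Pi_i+F_i. \tag{14}
$$

### B. Estimation of the Exogenous Signal

Put $\tilde w_0=w_0$, and $\tilde w_i(t)=e^{S(t-t_\ell^i)}w_i(t_\ell^i)$ between events. For $c,\mu,\nu>0$, use the observer
$$
\dot w_i=Sw_i-c\sum_{j=0}^Na_{ij}(\tilde w_i-\tilde w_j), \tag{15}
$$
with events given by (3) and
$$
f_i=(d_i+a_{i0})\|e^{-St}(\tilde w_i-w_i)\|^2-\frac14\sum_{j=0}^Na_{ij}\|e^{-St}(\tilde w_i-\tilde w_j)\|^2-\mu e^{-\nu t}. \tag{16}
$$

**Remark 4.** These formulas differ from [5, Eqs. (42), (47)] in three places: the sign of the coupling, the term $a_{i0}$ in the weight, and the factor $e^{-St}$ inside the sum. The changes match the Lyapunov computation in [5]. Section IV shows that omitting any one of them makes the next theorem false.

**Theorem 3.** Under Assumptions 3 and 4, the observer (15)–(16) has no Zeno behavior, and $w_i-w_0\to0$ exponentially.

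*Proof.* Put $\varphi_i=e^{-St}(w_i-w_0)$ and $\tilde\varphi_i=e^{-St}(\tilde w_i-w_0)=\varphi_i(t_\ell^i)$. Let $D(t)$ map $\varphi=(\varphi_1,\dots,\varphi_N)$ to the differences $\varphi_i-\varphi_j$ over the present edges, each counted once, with $\varphi_0=0$. Then $\dot\varphi=-cD^TD\tilde\varphi$.

As in (8), summing $f_i\le0$ gives $\|D(\tilde\varphi-\varphi)\|^2\le\|D\tilde\varphi\|^2+2N\mu e^{-\nu t}$. As in (9), it follows that
$$
\tfrac{d}{dt}\|\varphi\|^2\le-c\|D\varphi\|^2+2cN\mu e^{-\nu t}. \tag{17}
$$
Hence $\varphi$ and $\tilde\varphi$ are bounded, and $\|\dot\varphi\|\le M$ for some $M$. An event that is not a switching instant requires $\mu e^{-\nu t_{\ell+1}^i}\le NM^2(t_{\ell+1}^i-t_\ell^i)^2$. This excludes Zeno behavior as in Theorem 2.

Let $g=\frac{4cN\mu}{\nu}e^{-\nu t}$ and $W=\|\varphi\|^2+g$, so that $\dot W\le-c\|D\varphi\|^2-\frac\nu2g$. On a subinterval, let $P$ be the orthogonal projection onto $(\ker D)^\perp$. There $(I-P)\varphi$ is constant, so $Z=\|P\varphi\|^2+g$ differs from $W$ by a constant. Thus $\dot Z\le-\lambda Z$, where one $\lambda>0$ serves for all of the finitely many graphs.

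On each subinterval, $W$ therefore drops by at least $1-e^{-\lambda\tau}$ times the initial value of $Z$. Since $W$ is nonincreasing, throughout $I_k$ we have
$$
Z\le\eta_k^2:=\frac{W(\bar t_k)-W(\bar t_{k+1})}{1-e^{-\lambda\tau}}.
$$
Consequently, on each of the at most $T/\tau$ subintervals, $\varphi$ moves by at most $2\eta_k$, and present edges satisfy $\|\varphi_i-\varphi_j\|\le2\eta_k$. Every edge of the union graph then satisfies
$$
\|\varphi_i(\bar t_k)-\varphi_j(\bar t_k)\|\le(2+4T/\tau)\eta_k.
$$
Summing along paths from node $0$ and using $g(\bar t_k)\le\eta_k^2$ gives $W(\bar t_k)\le C\,[W(\bar t_k)-W(\bar t_{k+1})]$, with $C>1$ independent of $k$. So $W(\bar t_k)$ decays geometrically. Since $\bar t_k\le kT$, $\varphi$ decays exponentially. By Assumption 3, $\|e^{St}\|$ grows at most polynomially, and the claim follows. ∎

The splitting into the kernel of $D$ and its complement is a known device; see, for example, [13].

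### C. Control Inputs

Following [5], choose $K_{1i}$ with $A_i+B_iK_{1i}$ Hurwitz, and set
$$
u_i=K_{1i}x_i+K_{2i}w_i,\qquad K_{2i}=U_i-K_{1i}\Pi_i. \tag{18}
$$

**Theorem 4.** Under Assumptions 3–5, the protocol (15), (16), (18) gives $y_i-Rw_0\to0$ for every $i$, and hence output consensus.

*Proof.* We use the standard regulator argument, as in [5]. By (14), $\chi_i=x_i-\Pi_iw_0$ satisfies
$$
\dot\chi_i=(A_i+B_iK_{1i})\chi_i+B_iK_{2i}(w_i-w_0),\qquad y_i-Rw_0=C_i\chi_i.
$$
The system matrix is Hurwitz, and the input vanishes by Theorem 3. Hence $\chi_i\to0$. ∎

## IV. An Example

Take one follower, permanently linked to node $0$, with
$$
S=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad c=\tfrac12,\qquad w_0\equiv0,\qquad w_1(0)=\begin{bmatrix}0\\1\end{bmatrix}.
$$
Assumptions 3 and 4 hold, and $e^{-St}w_1=(0,\psi)^T$ with $\psi(0)=1$.

With the coupling sign printed in [5], $\dot\psi=\psi(t_\ell^1)/2$. Then $\psi$ increases whatever the event times are.

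With the sign in (15), $\psi=1-t/2$ until the first event after time $0$. If the weight in (16) is $d_1=0$, then $f_1<0$ at all times. If the weight is corrected but $e^{-St}$ is omitted from the sum, then
$$
f_1=\tfrac14t^2-\tfrac14(1+t^2)-\mu e^{-\nu t}<0.
$$
In both cases no further event occurs, and $w_1=(1-t/2)(t,1)^T$ diverges. None of these corrections affects Section II.

## V. Conclusion

For stabilizable, neutrally stable agents on jointly connected undirected graphs with a dwell time, the consensus theorem of [5] follows from one energy inequality and one edge estimate. The same energy inequality excludes Zeno behavior. Symmetry of the graph is used in (8)–(9), so directed graphs would require a different argument.

## References

[1] C. Nowzari, E. Garcia, and J. Cortés, "Event-triggered communication and control of networked systems for multi-agent consensus," *Automatica*, vol. 105, pp. 1–27, 2019.

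[2] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, no. 5, pp. 1291–1297, 2012.

[3] G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson, "Event-based broadcasting for multi-agent average consensus," *Automatica*, vol. 49, no. 1, pp. 245–252, 2013.

[4] X. Chen, F. Hao, and M. Shao, "Event-triggered consensus of multi-agent systems under jointly connected topology," *IMA J. Math. Control Inf.*, vol. 32, no. 3, pp. 537–556, 2015.

[5] B. Cheng, X. Wang, and Z. Li, "Event-triggered consensus of homogeneous and heterogeneous multi-agent systems with jointly connected switching topologies," arXiv:2003.11216, 2020. Equation and theorem numbers refer to this version.

[6] Y. Hao, J. Zhang, and L. Liu, "Fully distributed event-triggered cooperative output regulation of multiagent systems under jointly connected digraphs," *IEEE Trans. Autom. Control*, vol. 68, pp. 4241–4248, 2023.

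[7] S. E. Tuna, "Synchronizing continuous-time neutrally stable linear systems via partial-state coupling," arXiv:0801.3185, 2008.

[8] Y. Su and J. Huang, "Stability of a class of linear switching systems with applications to two consensus problems," *IEEE Trans. Autom. Control*, vol. 57, no. 6, pp. 1420–1430, 2012.

[9] L. Scardovi and R. Sepulchre, "Synchronization in networks of identical linear systems," *Automatica*, vol. 45, no. 11, pp. 2557–2562, 2009.

[10] B. D. O. Anderson, G. Shi, and J. Trumpf, "Convergence and state reconstruction of time-varying multi-agent systems from complete observability theory," arXiv:1512.06244, 2015.

[11] T. Liu and J. Huang, "Distributed exponential state estimation of linear systems over jointly connected switching networks," arXiv:2205.00218, 2022.

[12] Q. Ma, J. Qin, W. X. Zheng, Y. Shi, and Y. Kang, "Exponential consensus of linear systems over switching network: A subspace method to establish necessity and sufficiency," *IEEE Trans. Cybern.*, vol. 52, no. 3, 2022.

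[13] Y. Chen, T. Liu, and J. Huang, "Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems," arXiv:2602.07975, 2026.

[14] A. Chaillet, Y. Chitour, A. Loría, and M. Sigalotti, "Uniform stabilization for linear systems with persistency of excitation: The neutrally stable and the double integrator cases," *Math. Control Signals Syst.*, vol. 20, no. 2, pp. 135–156, 2008.

[15] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[16] L. Elsner, I. Koltracht, and M. Neumann, "On the convergence of asynchronous paracontractions with application to tomographic reconstruction from incomplete data," *Linear Algebra Appl.*, vol. 130, pp. 65–82, 1990.

[17] Z. Meng, T. Yang, G. Li, W. Ren, and D. Wu, "Synchronization of coupled dynamical systems: Tolerance to weak connectivity and arbitrarily bounded time-varying delays," *IEEE Trans. Autom. Control*, vol. 63, no. 6, pp. 1791–1797, 2018.
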